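\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\newcommand{\id}{\mathrm{id}}
\newcommand{\erg}{\mathrm{erg}}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\gap}{\mathfrak{G}}
\newcommand{\err}{\mathfrak{E}}

\begin{document}

\title{A short convergence proof for the accelerated Douglas--Rachford
method for saddle-point problems}
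\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Bredies and Sun on their
  accelerated Douglas--Rachford method. For a strongly convex primal
  functional, it states that the squared primal distance and the ergodic
  restricted primal-dual gaps are $\mO(1/k^2)$ and that the dual iterates
  converge weakly. A linear change of variables removes all extrapolation
  factors from the method and leaves the classical Douglas--Rachford step
  with varying step-sizes. The descent estimate then follows from one
  orthogonality relation and the Cauchy--Schwarz inequality. Hypotheses,
  parameter range and constants are those of the original theorem. The
  linearly convergent and the preconditioned variants are covered as well.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces, let $\mK: X \to Y$ be bounded and
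linear, and let $\mF$ and $\mG$ be proper, convex, lower semi-continuous
functionals on $X$ and $Y$. This paper deals with the iterative solution of
\begin{equation}
  \label{eq:problem}
  \min_{x \in \dom \mF}\ \max_{y \in \dom \mG}\ \mL(x,y),
  \qquad \mL(x,y) = \scp{\mK x}{y} + \mF(x) - \mG(y).
\end{equation}
For strongly convex $\mF$, Bredies and Sun \cite{BS} introduced an
accelerated Douglas--Rachford method that admits arbitrary initial
step-sizes. Their main result \cite[Proposition~5 and Theorem~3]{BS} is
that $\norm{x^k - x^*}^2 = \mO(1/k^2)$ and $y^k \rightharpoonup y^*$ for a
saddle-point $(x^*,y^*)$, together with an explicit $\mO(1/k^2)$ bound for
restricted primal-dual gaps at weighted averages of the iterates. We reprove
it as Proposition~\ref{prop:convergence} and Theorem~\ref{thm:main} below.

The original proof, which is the only one we know of, works with the
arguments $(\hat x^k,\hat y^k)$ of the proximal mappings. In these variables,
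both the extrapolation and the change of step-sizes create terms of
indefinite sign that couple $X$ and $Y$. Most of the effort goes into
computing, matching and bounding them
\cite[Lemmas~4--6 and Proposition~4]{BS}, and the coupling returns in the
proof of weak convergence. We substitute instead
\[
  \hat x^k = u^k - \sigma_k \mK^* v^k, \qquad
  \hat y^k = v^k + \tau_k \mK u^k,
\]
where $\sigma_k$ and $\tau_k$ are the step-sizes. This has three effects.
First, the extrapolation factors disappear from the iteration. Second, the
Lyapunov functional splits into a primal and a dual square, so that changing
the step-sizes adds a single square and no coupling terms. Third, the dual
square is taken in a norm that does not depend on $k$, so that Opial's
argument \cite{Op} applies in its usual form.

Several ingredients come from earlier work. The Lyapunov functional is that
of \cite{BS}, written in other coordinates. The device of testing with a
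convex combination of a comparison point and a saddle-point is also from
\cite{BS}, and so is the treatment of preconditioners. The splitting of the
optimality system into a skew operator and subdifferentials was studied by
O'Connor and Vandenberghe \cite{OV}. Our substitution leads back to the
original form of the scheme of Douglas and Rachford \cite{DR}; for a constant
step-size, the passage between its forms goes back to Lions and Mercier
\cite{LM}. Lorenz and Tran-Dinh \cite{LT} pointed out that the forms differ
when the step-size varies, and proved weak convergence of the original one
for step-sizes of bounded variation that stay away from zero. See
\cite{LMN,ABDT} for further results on varying step-sizes.

As for acceleration, shrinking the primal step-size while keeping
$\sigma_k\tau_k$ fixed, and summing weighted estimates, follows Chambolle and
Pock \cite{CP1,CP2}; Valkonen \cite{V} gives a general account in terms of
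varying metrics. The closest result for the original Douglas--Rachford form
is due to Davis and Yin \cite[Theorem~1.2]{DY}, who obtain $\mO(1/k^2)$ for
the squared distance with the same kind of step-size recursion. They use a
single scalar step-size and, in the two-operator case, assume strong
monotonicity of the operator whose role is played here by the skew part.
Their theorem therefore does not apply to our iteration. The proofs below
use only textbook convex analysis.

Section~\ref{sec:iteration} recalls the method and carries out the change of
variables. The main theorem is proved in Subsection~\ref{subsec:F}. The two
subsections after it supply, for completeness, the linear rate for strongly
convex $\mF$ and $\mG$ and the preconditioned methods.
Section~\ref{sec:summary} contains concluding remarks.

\section{The accelerated Douglas--Rachford iteration}
\label{sec:iteration}

Throughout, $\mF$ and $\mG$ have moduli of strong convexity $\gamma_1 > 0$
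and $\gamma_2 \geq 0$, that is, $\mF - \frac{\gamma_1}{2}\norm{\cdot}^2$ and
$\mG - \frac{\gamma_2}{2}\norm{\cdot}^2$ are convex. Unless stated otherwise,
$\gamma_2 = 0$. The method of \cite{BS} is given in Table~\ref{tab:adr}.

\begin{table}[ht]
  \centering
  \begin{tabular}{ll}
    \toprule
    Initialization: & $(\hat x^0,\hat y^0) \in X \times Y$, \quad
      $\sigma_0,\tau_0 > 0$, \quad
      $0 < \gamma < 2\gamma_1/(1 + \sigma_0\tau_0\norm{\mK}^2)$ \\
    \midrule
    Iteration: &
    $\begin{aligned}[t]
      \vartheta_k &= (1 + \sigma_k\gamma)^{-1/2} \\
      x^{k+1} &= (\id + \sigma_k\partial\mF)^{-1}(\hat x^k) \\
      y^{k+1} &= (\id + \tau_k\partial\mG)^{-1}(\hat y^k) \\
      b^{k+1} &= (1+\vartheta_k)x^{k+1} - \vartheta_k\hat x^k
        - \sigma_k\mK^*\bigl((1+\vartheta_k)y^{k+1} - \hat y^k\bigr) \\
      d^{k+1} &= (\id + \sigma_0\tau_0\mK^*\mK)^{-1}b^{k+1} \\
      \hat x^{k+1} &= \vartheta_k(\hat x^k - x^{k+1}) + d^{k+1} \\
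      \hat y^{k+1} &= y^{k+1} + \vartheta_k^{-1}\tau_k\mK d^{k+1} \\
      \sigma_{k+1} &= \vartheta_k\sigma_k, \qquad
      \tau_{k+1} = \vartheta_k^{-1}\tau_k
    \end{aligned}$ \\
    \bottomrule
  \end{tabular}
  \caption{The iteration (aDR) of Bredies and Sun.}
  \label{tab:adr}
\end{table}

\subsection{Differences of the Lagrangian}

We write $z = (x,y)$ for points of $Z = X \times Y$, and likewise
$z^k$, $\hat z^k$, $z'$ and so on. Put
\[
  \Phi(z) = \mF(x) + \mG(y), \qquad B = \partial\Phi, \qquad
  Az = (\mK^*y, -\mK x), \qquad
  \norm[\Gamma]{z}^2 = \gamma_1\norm{x}^2 + \gamma_2\norm{y}^2.
\]
The operator $A$ is skew-adjoint. For $z_1 \in Z$ and $z \in \dom\Phi$, let
\[
  g(z_1,z) = \mL(x_1,y) - \mL(x,y_1) = \Phi(z_1) - \Phi(z) - \scp{Az_1}{z}.
\]
This function is convex and lower semi-continuous in $z_1$, and it is
antisymmetric on $\dom\Phi \times \dom\Phi$. A point $z'$ is a saddle-point
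if and only if $g(z',z) \leq 0$ for all $z \in \dom\Phi$, which is the same
as $0 \in (A+B)z'$.

Suppose that $X_0 \times Y_0 \subset \dom\Phi$ contains a saddle-point, and
let $\mL^*$ be the saddle value. The restricted primal and dual errors
\[
  \err^p_{Y_0}(x_1) = \sup_{y \in Y_0}\mL(x_1,y) - \mL^*, \qquad
  \err^d_{X_0}(y_1) = \mL^* - \inf_{x \in X_0}\mL(x,y_1)
\]
are non-negative, and their sum is the restricted primal-dual gap
$\gap_{X_0 \times Y_0}(z_1) = \sup_{z \in X_0 \times Y_0} g(z_1,z)$.
We omit the subscripts when the sets are the full domains.

\begin{lemma}
  \label{lem:convexity}
  Let $r \in (A+B)z_1$ and $z \in \dom\Phi$. Then
  \begin{equation}
    \label{eq:subgradient}
    g(z_1,z) + \tfrac12\norm[\Gamma]{z_1 - z}^2 \leq \scp{r}{z_1 - z}.
  \end{equation}
  If $z'$ is a saddle-point, $\rho \in [0,1]$ and
  $z_\rho = \rho z + (1-\rho)z'$, then
  \begin{equation}
    \label{eq:mixed}
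    \rho\, g(z_1,z) + \tfrac1{1+\rho}\norm[\Gamma]{z_1 - z_\rho}^2
    \leq \scp{r}{z_1 - z_\rho}.
  \end{equation}
\end{lemma}

\begin{proof}
  Since $\scp{Az_1}{z_1} = 0$, \eqref{eq:subgradient} is the subgradient
  inequality, with the moduli $\gamma_1,\gamma_2$, for
  $r - Az_1 \in \partial\Phi(z_1)$. Adding its instances for $(z_1,z')$ and,
  with $r = 0$, for $(z',z_1)$ gives
  $\norm[\Gamma]{z_1 - z'}^2 \leq \scp{r}{z_1 - z'}$. Now add $1-\rho$ times
  this to $\rho$ times \eqref{eq:subgradient}, and note that by the triangle
  and Cauchy--Schwarz inequalities,
  \[
    \norm[\Gamma]{z_1 - z_\rho}^2 \leq \bigl(2\rho + (1-\rho)\bigr)
    \Bigl(\frac\rho2\norm[\Gamma]{z_1 - z}^2
      + (1-\rho)\norm[\Gamma]{z_1 - z'}^2\Bigr). \qedhere
  \]
\end{proof}

\subsection{A change of variables}

The product $s = \sigma_k\tau_k$ does not depend on $k$. Set
\[
  \kappa = s\norm{\mK}^2, \quad T = \id + s\mK^*\mK, \quad
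  S = \id + s\mK\mK^*, \quad
  \Sigma_k = \diag(\sigma_k\,\id,\tau_k\,\id), \quad J_k = \Sigma_kA,
\]
as well as $\norm[T]{x}^2 = \scp{Tx}{x}$ and $\norm[S]{y}^2 = \scp{Sy}{y}$.
Since $\id - J_k^2 = \diag(T,S)$, both $\id + J_k$ and $\id - J_k$ are
invertible. We will use the metric
\[
  \mM_k = \Sigma_k^{-1}(\id - J_k^2) = \diag(T/\sigma_k, S/\tau_k),
  \qquad \norm[k]{z}^2 = \scp{\mM_kz}{z}.
\]
From $\mK T = S\mK$ we get the orthogonality relation
\begin{equation}
  \label{eq:orthogonal}
  \scp{\mM_kz}{J_kz} = \scp{Tx}{\mK^*y} - \scp{Sy}{\mK x} = 0
  \qquad \text{for all } z \in Z.
\end{equation}
The new variables and their increments are
\[
  w^k = (u^k,v^k) = (\id - J_k)^{-1}\hat z^k, \qquad
  \delta^k = w^k - w^{k+1}.
\]

\begin{lemma}
  \label{lem:reformulation}
  For all $k \geq 0$, the iterates of \textup{(aDR)} satisfy
  \begin{equation}
    \label{eq:reformulation}
    z^{k+1} = w^{k+1} - J_k\delta^k, \qquad \mM_k\delta^k \in (A+B)z^{k+1}.
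  \end{equation}
\end{lemma}

\begin{proof}
  Let $w = (u,v)$ be the solution of $z^{k+1} = w + J_k(w - w^k)$. The first
  claim is that $w = w^{k+1}$. As $\hat z^k = w^k - J_kw^k$, we have
  \begin{align*}
    x^{k+1} &= u + \sigma_k\mK^*(v - v^k), &
    x^{k+1} - \hat x^k &= u - u^k + \sigma_k\mK^*v, \\
    y^{k+1} &= v - \tau_k\mK(u - u^k), &
    y^{k+1} - \hat y^k &= v - v^k - \tau_k\mK u.
  \end{align*}
  Therefore
  \[
    b^{k+1} = \bigl[x^{k+1} - \sigma_k\mK^*(y^{k+1} - \hat y^k)\bigr]
    + \vartheta_k\bigl[x^{k+1} - \hat x^k - \sigma_k\mK^*y^{k+1}\bigr]
    = Tu + \vartheta_kT(u - u^k),
  \]
  so $d^{k+1} = u + \vartheta_k(u - u^k)$. The updates in
  Table~\ref{tab:adr} now read $\hat x^{k+1} = u - \sigma_{k+1}\mK^*v$ and
  $\hat y^{k+1} = v + \tau_{k+1}\mK u$, which means $w = w^{k+1}$.

  The proximal steps give $\Sigma_k^{-1}(\hat z^k - z^{k+1}) \in Bz^{k+1}$.
  Adding $Az^{k+1}$ shows that $(A+B)z^{k+1}$ contains
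  $\Sigma_k^{-1}(\id - J_k)(w^k - z^{k+1})
  = \Sigma_k^{-1}(\id - J_k)(\id + J_k)\delta^k = \mM_k\delta^k$.
\end{proof}

In other words, (aDR) is the classical Douglas--Rachford scheme
\[
  z^{k+1} = (\id + \Sigma_kB)^{-1}(w^k - \Sigma_kAw^k), \qquad
  w^{k+1} = (\id + \Sigma_kA)^{-1}(z^{k+1} + \Sigma_kAw^k),
\]
and $\vartheta_k$ enters only through the step-sizes.

\section{Convergence analysis}
\label{sec:analysis}

\subsection{Strong convexity of $\mF$}
\label{subsec:F}

Let $\lambda_k = \sigma_0/\sigma_k = \tau_k/\tau_0$ and
$\nu_k = (\sum_{j=0}^{k-1}\lambda_j)^{-1}$. The step-size rule says that
\begin{equation}
  \label{eq:lambda}
  \lambda_{k+1}^2 = \lambda_k^2 + \sigma_0\gamma\lambda_k.
\end{equation}
Hence $\lambda_{k+1} - \lambda_k = \sigma_0\gamma/(1 + \vartheta_k^{-1})$
lies between $\sigma_0\gamma/(1 + \vartheta_0^{-1})$ and $\sigma_0\gamma/2$.
Thus $\lambda_k$, $\tau_k$ and $1/\sigma_k$ are of exact order $k$, and
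$\nu_k = \mO(1/k^2)$. Because $\gamma(1+\kappa) < 2\gamma_1$ and
$\sigma_k \downarrow 0$, we can fix $0 < \rho \leq 1$ and $k_0 \geq 0$ with
\begin{equation}
  \label{eq:c}
  c = \gamma\Bigl(\frac{1+\kappa}{\mu} + \sigma_{k_0}\kappa\Bigr) < 1,
  \qquad \text{where } \mu = \frac{2\gamma_1}{1+\rho}.
\end{equation}
The Lyapunov functional is
\begin{equation}
  \label{eq:energy}
  E_k(z) = \frac{\lambda_k}{2}\norm[k]{w^k - z}^2
  = \frac{\lambda_k^2}{2\sigma_0}\norm[T]{u^k - x}^2
  + \frac1{2\tau_0}\norm[S]{v^k - y}^2.
\end{equation}

\begin{lemma}
  \label{lem:descent}
  Let $z'$ be a saddle-point, $z \in \dom\Phi$ and
  $z_\rho = \rho z + (1-\rho)z'$. For $k \geq k_0$,
  \begin{equation}
    \label{eq:descent}
    \rho\lambda_k\, g(z^{k+1},z)
    + \frac{1-c}{2}\lambda_k\norm[k]{\delta^k}^2
    \leq E_k(z_\rho) - E_{k+1}(z_\rho).
  \end{equation}
\end{lemma}

\begin{proof}
  Put $R = \mu\norm{x^{k+1} - x_\rho}^2 + \norm[k]{\delta^k}^2$. By
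  \eqref{eq:reformulation} and \eqref{eq:orthogonal},
  \[
    2\scp{\mM_k\delta^k}{z^{k+1} - z_\rho}
    = 2\scp{\mM_k\delta^k}{w^{k+1} - z_\rho}
    = \norm[k]{w^k - z_\rho}^2 - \norm[k]{w^{k+1} - z_\rho}^2
    - \norm[k]{\delta^k}^2,
  \]
  so \eqref{eq:mixed} with $r = \mM_k\delta^k$ becomes
  \begin{equation}
    \label{eq:step}
    2\rho\, g(z^{k+1},z) + R
    \leq \norm[k]{w^k - z_\rho}^2 - \norm[k]{w^{k+1} - z_\rho}^2.
  \end{equation}
  By \eqref{eq:lambda} and \eqref{eq:energy},
  \[
    E_{k+1}(z_\rho) = \frac{\lambda_k}{2}
    \bigl(\norm[k]{w^{k+1} - z_\rho}^2
      + \gamma\norm[T]{u^{k+1} - x_\rho}^2\bigr),
  \]
  and it remains to bound the last square. With $\eta = v^k - v^{k+1}$, we
  have $u^{k+1} = x^{k+1} + \sigma_k\mK^*\eta$ and
  $\norm[T]{\mK^*\eta}^2 = \norm{\mK^*\eta}^2 + s\norm{\mK\mK^*\eta}^2
  \leq \norm{\mK}^2\norm[S]{\eta}^2
  \leq \tau_k\norm{\mK}^2\norm[k]{\delta^k}^2$.
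  The triangle and Cauchy--Schwarz inequalities therefore give
  \begin{equation}
    \label{eq:cs}
    \gamma\norm[T]{u^{k+1} - x_\rho}^2
    \leq \gamma\bigl(\sqrt{1+\kappa}\,\norm{x^{k+1} - x_\rho}
      + \sqrt{\sigma_k\kappa}\,\norm[k]{\delta^k}\bigr)^2 \leq cR.
  \end{equation}
  Add \eqref{eq:step} and \eqref{eq:cs}, multiply by $\lambda_k/2$ and use
  $R \geq \norm[k]{\delta^k}^2$.
\end{proof}

\begin{proposition}
  \label{prop:convergence}
  Assume that \eqref{eq:problem} has a saddle-point. Then all saddle-points
  have the same primal component $x^*$, and for one of them, $(x^*,y^*)$, the
  iterates of \textup{(aDR)} satisfy
  \[
    \norm{x^k - x^*}^2 = \mO(1/k^2), \qquad y^k \rightharpoonup y^*.
  \]
\end{proposition}

\begin{proof}
  Let $z'$ be any saddle-point and take $z = z'$ in \eqref{eq:descent}. As
  $g(z^{k+1},z') \geq 0$, the sequence $E_k(z')$ converges and
  $\lambda_k\norm[k]{\delta^k}^2 \to 0$. By \eqref{eq:energy}, and with
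  orders of magnitude understood componentwise in norm,
  $w^k - z' = (\mO(1/k),\mO(1))$ and $\delta^k = (o(1/k),o(1))$. It follows
  that
  \begin{equation}
    \label{eq:orders}
    w^{k+1} - z^{k+1} = J_k\delta^k = \bigl(o(1/k),o(1)\bigr), \qquad
    \mM_k\delta^k = \bigl(o(1),o(1/k)\bigr).
  \end{equation}
  Thus $\norm{x^k - x'} = \mO(1/k)$, which also shows that $x' = x^*$ is
  unique. Moreover, $\{y^k\}$ is bounded and $y^k - v^k \to 0$.

  By \eqref{eq:subgradient} and \eqref{eq:reformulation}, for all $k \geq 0$
  and $z \in \dom\Phi$,
  \begin{equation}
    \label{eq:pointwise}
    g(z^{k+1},z) \leq \scp{\mM_k\delta^k}{z^{k+1} - z},
  \end{equation}
  and the right-hand side tends to zero. Since $g(\cdot,z)$ is weakly lower
  semi-continuous, $(x^*,y^*)$ is a saddle-point for every weak cluster point
  $y^*$ of $\{y^k\}$. If $y^{**}$ is a second one, then
  \[
    2\tau_0\bigl(E_k(x^*,y^*) - E_k(x^*,y^{**})\bigr)
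    = 2\scp{Sv^k}{y^{**} - y^*} + \norm[S]{y^*}^2 - \norm[S]{y^{**}}^2
  \]
  converges. Comparing the limits along the two subsequences yields
  $\norm[S]{y^{**} - y^*}^2 = 0$.
\end{proof}

\begin{corollary}
  \label{cor:nonergodic}
  If $X_0 \times Y_0 \subset \dom\Phi$ is bounded and contains a
  saddle-point, then $\gap_{X_0 \times Y_0}(z^k) \to 0$ and
  $\err^p_{Y_0}(x^k) = o(1/k)$.
\end{corollary}

\begin{proof}
  By \eqref{eq:orders}, the right-hand side of \eqref{eq:pointwise} is $o(1)$
  uniformly on $X_0 \times Y_0$, and $o(1/k)$ uniformly on
  $\{x^*\} \times Y_0$. For $z$ in the latter set,
  $\mL(x^{k+1},y) - \mL^* \leq g(z^{k+1},z)$.
\end{proof}

The ergodic rate follows by summing \eqref{eq:descent}.

\begin{theorem}
  \label{thm:main}
  Let $X_0 \times Y_0 \subset \dom\Phi$ be bounded and contain a saddle-point
  $z'$, and let $(x^*,y^*)$ be the limit from
  Proposition~\ref{prop:convergence}. The averages
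  $z^k_{\erg} = \nu_k\sum_{j=0}^{k-1}\lambda_jz^{j+1}$ of the iterates of
  \textup{(aDR)} satisfy $\norm{x^k_{\erg} - x^*}^2 = \mO(1/k^2)$ and
  $y^k_{\erg} \rightharpoonup y^*$. With $\rho$ and $k_0$ as in \eqref{eq:c}
  and $z_\rho = \rho z + (1-\rho)z'$, we have for $k \geq \max(k_0,1)$
  \begin{multline}
    \label{eq:main}
    \gap_{X_0 \times Y_0}(z^k_{\erg}) \leq \nu_k\sup_{z \in X_0 \times Y_0}
    \Bigl[\frac{\sigma_0}{2\rho\sigma_{k_0}^2}
    \norm{\hat x^{k_0} - x_\rho + \sigma_{k_0}\mK^*y_\rho}^2
    + \frac1{2\rho\tau_0}
    \norm{\hat y^{k_0} - y_\rho - \tau_{k_0}\mK x_\rho}^2 \\
    + \sum_{j=0}^{k_0-1}\lambda_j
    \bigl(\mL(x^{j+1},y) - \mL(x,y^{j+1})\bigr)\Bigr] = \mO(1/k^2).
  \end{multline}
\end{theorem}

\begin{proof}
  The numbers $\lambda_j\norm{x^{j+1} - x^*}$ are bounded, so
  $\norm{x^k_{\erg} - x^*} = \mO(k\nu_k) = \mO(1/k)$. Averaging with positive
  weights of infinite sum preserves limits of real sequences, hence weak
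  limits, so $y^k_{\erg} \rightharpoonup y^*$. Convexity of $g(\cdot,z)$ and
  \eqref{eq:descent} give
  \[
    g(z^k_{\erg},z) \leq \nu_k\sum_{j=0}^{k-1}\lambda_j\,g(z^{j+1},z)
    \leq \nu_k\Bigl[\frac{E_{k_0}(z_\rho)}{\rho}
    + \sum_{j=0}^{k_0-1}\lambda_j\,g(z^{j+1},z)\Bigr].
  \]
  By \eqref{eq:pointwise}, the bracket is bounded above on $X_0 \times Y_0$.
  It equals the bracket in \eqref{eq:main}, as one sees by applying the
  identity
  $\norm[k]{(u,v)}^2 = \frac1{\sigma_k}\norm{u - \sigma_k\mK^*v}^2
  + \frac1{\tau_k}\norm{v + \tau_k\mK u}^2$, in which the mixed terms cancel,
  to $k = k_0$ and $(u,v) = w^{k_0} - z_\rho$.
\end{proof}

\begin{corollary}
  \label{cor:full}
  If a saddle-point exists, then $\err^d(y^k_{\erg}) = \mO(1/k^2)$. If in
  addition $\mG(y)/\norm{y} \to \infty$ as $\norm{y} \to \infty$, then also
  $\err^p(x^k_{\erg}) = \mO(1/k^2)$.
\end{corollary}

\begin{proof}
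  Strong convexity implies $\mF(x)/\norm{x} \to \infty$ as
  $\norm{x} \to \infty$. Since $\{y^k_{\erg}\}$ is bounded, we have
  $\mL(x,y^k_{\erg}) \geq \mL(x^*,y^k_{\erg})$ for all $k$ and all $x$ outside
  some ball around $x^*$. If $X_0$ is the intersection of this ball with
  $\dom\mF$, then $\err^d(y^k_{\erg}) = \err^d_{X_0}(y^k_{\erg})
  \leq \gap_{X_0 \times \{y^*\}}(z^k_{\erg})$. The second claim follows in
  the same way.
\end{proof}

\begin{remark}
  Condition \eqref{eq:c} can be written as
  $\gamma < 2\gamma_1/\bigl(1 + \rho
  + (1 + \rho + 2\sigma_{k_0}\gamma_1)\kappa\bigr)$. This is the condition
  of \cite[Proposition~4]{BS}, so \eqref{eq:main} holds for the same pairs
  $(\rho,k_0)$ as there.
\end{remark}

\begin{remark}
  Lemmas~\ref{lem:convexity} and~\ref{lem:reformulation} remain true for
  $\gamma = \gamma_1 = 0$, which is the unaccelerated method. In that case
  $\lambda_k = 1$, and \eqref{eq:step} alone gives \eqref{eq:descent} with
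  $\rho = 1$ and $c = k_0 = 0$. Summation yields the ergodic $\mO(1/k)$ bound
  of \cite[Theorem~1]{BS}.
\end{remark}

\subsection{Strong convexity of $\mF$ and $\mG$}
\label{subsec:FG}

Now let $\gamma_2 > 0$. Then $A+B$ is maximally monotone and strongly
monotone, so it has exactly one zero $z^*$ \cite{BC}. For this case,
\cite{BS} uses constant step-sizes with $\sigma\gamma_1 = \tau\gamma_2$.
Dropping the index of $\Sigma_k$ and $J_k$, the iteration is
\begin{equation}
  \label{eq:sc}
  z^{k+1} = (\id + \Sigma B)^{-1}(\bar z^k), \qquad
  \bar z^{k+1} = z^{k+1}
  - J\bigl[z^{k+1} + \vartheta(\bar z^{k+1} - \bar z^k)\bigr],
\end{equation}
where $\vartheta = (1 + \sigma\gamma)^{-1}$ and
$0 < \gamma \leq 2\gamma_1/\bigl(1 + (1 + 2\sigma\gamma_1)\kappa\bigr)$. The
following proof condenses that of \cite[Theorem~4]{BS} by means of
Lemma~\ref{lem:convexity} and an estimate like \eqref{eq:cs}.

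\begin{theorem}
  \label{thm:linear}
  The iterates of \eqref{eq:sc} satisfy
  \[
    \norm{z^k - z^*}^2 = o(\vartheta^k), \qquad
    \norm{\bar z^k - (\id - J)z^*}^2 = o(\vartheta^k), \qquad
    \gap(z^k) = o(\vartheta^{k/2}).
  \]
  The averages with weights $\lambda_j = \vartheta^{-j}$ satisfy
  $\norm{z^k_{\erg} - z^*}^2 = \mO(\vartheta^k)$ and, unless both $\mK = 0$
  and $\gamma = 2\gamma_1$, also $\gap(z^k_{\erg}) = \mO(\vartheta^k)$.
\end{theorem}

\begin{proof}
  We use the scalar product $[z_1,z_2] = \scp{\Sigma^{-1}z_1}{z_2}$ with norm
  $|\cdot|$. For it, $J$ is skew-adjoint, $|Jz|^2 \leq \kappa|z|^2$ and
  $\norm[\Gamma]{z}^2 = \sigma\gamma_1|z|^2$. For $z \in \dom\Phi$,
  $\rho \in [0,1]$ and $z_\rho = \rho z + (1-\rho)z^*$, put
  \[
    a^k = \bar z^k - (\id - J)z_\rho, \qquad h = \bar z^k - \bar z^{k+1},
    \qquad e = z^{k+1} - z_\rho, \qquad p = J(e - \vartheta h).
  \]
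  By \eqref{eq:sc}, $a^{k+1} = e - p$ and
  $r = \Sigma^{-1}(h + \vartheta Jh) \in (A+B)z^{k+1}$. Skew-adjointness gives
  \[
    \scp{r}{e} = [h,a^{k+1}] - (1-\vartheta)[Jh,e], \qquad
    |a^{k+1}|^2 = |e|^2 + |p|^2 + 2\vartheta[Jh,e].
  \]
  Eliminating $[Jh,e]$ with $1 - \vartheta = \sigma\gamma\vartheta$ and using
  $h = a^k - a^{k+1}$, we get
  \[
    2\scp{r}{e} = |a^k|^2 - \vartheta^{-1}|a^{k+1}|^2 - |h|^2
    + \sigma\gamma\bigl(|e|^2 + |p|^2\bigr).
  \]
  Let $\mu = 2\gamma_1/(1+\rho)$ and $R = \sigma\mu|e|^2 + |h|^2$. Since
  $(e,p) = (e,Je) - (0,\vartheta Jh)$ in $Z \times Z$,
  \[
    \sigma\gamma\bigl(|e|^2 + |p|^2\bigr)
    \leq \sigma\gamma\bigl(\sqrt{1+\kappa}\,|e|
      + \vartheta\sqrt\kappa\,|h|\bigr)^2 \leq c'R, \qquad
    c' = \gamma\Bigl(\frac{1+\kappa}{\mu} + \vartheta^2\sigma\kappa\Bigr).
  \]
  Together with \eqref{eq:mixed}, this shows
  \begin{equation}
    \label{eq:sc-descent}
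    2\rho\, g(z^{k+1},z) + (1-c')R \leq |a^k|^2 - \vartheta^{-1}|a^{k+1}|^2.
  \end{equation}

  Unless both $\mK = 0$ and $\gamma = 2\gamma_1$, the bound on $\gamma$ gives
  $c' < 1$ for some $\rho > 0$. Multiply \eqref{eq:sc-descent} by
  $\vartheta^{-k}$ and sum. This yields
  $g(z^k_{\erg},z) \leq C\vartheta^k$ uniformly on bounded sets and, for
  $z = z^*$, that $|e|^2 + |h|^2 = o(\vartheta^k)$. The latter also holds in
  the excluded case. There, $\bar z^{k+1} = z^{k+1}$, and \eqref{eq:mixed}
  with $\rho = 0$ gives
  $(1 + \sigma\gamma_1)|\bar z^{k+1} - z^*| \leq |\bar z^k - z^*|$, while
  $(1 + \sigma\gamma_1)^{-2} < \vartheta$.

  Thus, for $z = z^*$, each of $e$, $a^{k+1}$ and $r$ is
  $o(\vartheta^{k/2})$. This proves the claims on $z^k$ and $\bar z^k$, and
  the triangle inequality gives the one on $\norm{z^k_{\erg} - z^*}$. By
  \eqref{eq:subgradient}, gaps at $z^k$ restricted to bounded sets are
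  $o(\vartheta^{k/2})$. Finally, as in Corollary~\ref{cor:full}, the full gap
  agrees with such a restricted gap along any bounded sequence.
\end{proof}

\subsection{Preconditioning}

We recall from \cite{BS} why inexact linear steps need no further analysis.
Let $M$ be bounded and self-adjoint with $M \geq T$, choose $d^0 \in X$, and
replace the update of $d^{k+1}$ in Table~\ref{tab:adr} by
\begin{equation}
  \label{eq:precon}
  d^{k+1} = d^k + M^{-1}(b^{k+1} - Td^k).
\end{equation}

\begin{corollary}
  If $0 < \gamma < 2\gamma_1/\norm{M}$, the convergence statements and rates
  of Proposition~\ref{prop:convergence}, Theorem~\ref{thm:main} and
  Corollaries~\ref{cor:nonergodic} and~\ref{cor:full} hold for the iteration
  with \eqref{eq:precon}.
\end{corollary}

\begin{proof}
  Let $\mH = ((M-T)/s)^{1/2}$. Consider \eqref{eq:problem} with dual space
  $Y \times X$, operator $\tilde\mK x = (\mK x,\mH x)$, and dual functional
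  $\tilde\mG(y,q)$ equal to $\mG(y)$ for $q = 0$ and to $\infty$ otherwise.
  Up to the component $q = 0$, saddle-points, errors and gaps are unchanged.
  Moreover, $\id + s\tilde\mK^*\tilde\mK = M$, so
  $1 + s\norm{\tilde\mK}^2 = \norm{M}$. Run (aDR) on this problem with
  $\hat q^0 = \tau_0\mH d^0$. Then $q^{k+1} = 0$ and
  $\hat q^k = \tau_k\mH d^k$ for all $k$, and the linear step becomes
  $Md^{k+1} = b^{k+1} + (M-T)d^k$, which is \eqref{eq:precon}.
\end{proof}

The functional $\tilde\mG$ has the same modulus of strong convexity as $\mG$.
Hence Theorem~\ref{thm:linear} also applies to such extended problems, with
$\kappa = s\norm{\tilde\mK}^2$. This is the preconditioned version of
\eqref{eq:sc} considered in \cite{BS}.

\section{Summary and conclusions}
\label{sec:summary}

In the variables $w^k$, the accelerated method of Bredies and Sun is the
classical Douglas--Rachford iteration with varying step-sizes, and it obeys
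the usual one-step inequality \eqref{eq:step}. The only additional estimate
that acceleration requires is \eqref{eq:cs}. It also explains the restriction
$\gamma < 2\gamma_1/\norm{T}$: strong convexity is measured in the norm of
$X$, whereas the Lyapunov functional grows in the norm $\norm[T]{\cdot}$, and
comparing their squares costs the factor $\norm{T} = 1 + \kappa$.

\end{document}
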